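# A Polynomial Uncertainty Principle for Second Moments of Privacy-Preserving Microdata

Claude

*Autonomous unpublished manuscript*

## Abstract

Abowd et al. showed that differentially private microdata must trade accuracy on $d$ disjoint counts ("point queries") against accuracy on their sum. The penalty on the point queries is at most logarithmic, and it disappears if the sum is sacrificed. We show that neither property extends to numerical attributes. Our records lie in the unit ball of $\mathbb R^d$, a point query is the second moment along one direction, and the sum query is the total second moment. Noisy answers have error independent of $d$. For microdata, let $C$ and $D$ bound the root mean squared errors of each point query and of the sum query, in units of $1/\epsilon$. Under $(\epsilon,\delta)$-differential privacy with $\epsilon\le1$ and $\delta\le\epsilon/d$, we prove
$$C=\widetilde\Omega(d^{1/5}),\qquad C^2(C+D)=\Omega(d^{3/2}),\qquad C^4(C+D)=\widetilde\Omega(d^2).$$
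When $\log(1/\delta)=d^{o(1)}$, every pair $C,D\ge1$ allowed by these inequalities is attainable up to $d^{o(1)}$ factors, so they describe the entire trade-off. We also show that every method of postprocessing the standard Gaussian noisy answers into microdata has $C=\Omega(\sqrt d)$.

## 1 Introduction

Organizations that use differential privacy are often asked to publish microdata, so that analysts can keep using their usual tools. Abowd et al. [1] identified a statistical cost of doing so. Laplace noise answers $d$ disjoint counts and their sum with expected squared error $O(1/\epsilon^2)$ each. Under pure differential privacy, microdata that match this error on the sum lose a factor of $\log^2 d$ on some count. Microdata that match it on the counts lose a factor of $d^2$ on the sum.

That principle still leaves a publisher two good options. One is to protect the sum at a logarithmic cost to the point queries. The other is to protect the point queries fully. This paper asks whether these options extend to records with numerical attributes, and shows that they do not.

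Let a dataset $\mathfrak D$ consist of vectors $x\in\mathbb R^d$ with $|x|\le1$. For each unit vector $v$, define a *point query* $q_v$, and define the *sum query* $q_*$, by
$$q_v(\mathfrak D)=\sum_{x\in\mathfrak D}\langle v,x\rangle^2,\qquad q_*(\mathfrak D)=\sum_{x\in\mathfrak D}|x|^2 .$$
For example, the residual sum of squares of a fixed linear model is a multiple of a point query. The point queries of any orthonormal basis add up to $q_*$. If records and directions are restricted to coordinate vectors, we recover the setting of [1].

As in [1], we measure the expected squared error of each query separately. The choice matters here. The Gaussian mechanism has per-query error independent of $d$, although its largest error over all directions grows like $\sqrt d$.

Suppose a microdata algorithm guarantees expected squared error at most $C^2$ for each point query and $D^2$ for the sum query. For $(\epsilon,\delta)$-differential privacy with $\epsilon\le1$, $\delta\le\epsilon/d$ and $\log(1/\delta)=d^{o(1)}$, we determine the optimal trade-off. In units of $1/\epsilon$, and up to $d^{o(1)}$ factors in $C$ and $D$, it is as follows.

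| Sum error $D$ | Optimal point error $C$ |
|---|---|
| $1\le D\le d^{1/2}$ | $d^{1/2}$ |
| $d^{1/2}\le D\le d$ | $d^{3/4}/D^{1/2}$ |
| $d\le D\le d^{6/5}$ | $d^{1/2}/D^{1/4}$ |
| $D\ge d^{6/5}$ | $d^{1/5}$ |

This differs from the case of counts in three ways.

- **Protecting the sum is expensive.** It multiplies the squared error of some point query by about $d$.
- **Sacrificing the sum does not remove the penalty.** A factor of about $d^{2/5}$ in squared error remains.
- **Postprocessing is no longer optimal.** The upper bounds of [1] fit microdata to noisy answers. Here, any fit to the standard Gaussian answers has $C=\Omega(\sqrt d)$, whatever $D$ is.

Limitations: the lower bounds also cover pure and concentrated differential privacy, but the matching algorithm is for approximate differential privacy. The results are asymptotic, and we make no claims about running time or empirical performance.

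## 2 Preliminaries

Write $\Sigma=\Sigma(\mathfrak D)=\sum_{x\in\mathfrak D}xx^\top$, so that $q_v=v^\top\Sigma v$ and $q_*=\operatorname{tr}\Sigma$.

Every positively weighted dataset has a positive semidefinite second moment matrix. Conversely, every $M\succeq0$ is the matrix of an unweighted dataset: for each eigenpair $(y,v)$, take $\lfloor y\rfloor$ copies of $v$ and one copy of $\sqrt{y-\lfloor y\rfloor}\,v$. We therefore identify a microdata algorithm with one that outputs a matrix $M\succeq0$.

**Definition 1 (Accuracy).** An algorithm is *$(C,D)$-accurate* if, for every dataset and every unit vector $v$,
$$E[(v^\top Mv-v^\top\Sigma v)^2]\le C^2,\qquad E[(\operatorname{tr}M-\operatorname{tr}\Sigma)^2]\le D^2 .$$
The expectations are over the algorithm's randomness. We allow $D=\infty$.

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Scalar functions act on symmetric matrices through their eigenvalues, and $y_+=\max\{y,0\}$. The notation $\widetilde\Omega$ hides powers of $\log d$.

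### 2.1 Differential Privacy

Two datasets are *neighbors* if they differ by the addition or removal of one record.

**Definition 2 ([2, 3]).** Let $P,Q$ be the output distributions of an algorithm on an arbitrary ordered pair of neighbors. The algorithm satisfies *$(\epsilon,\delta)$-DP* if always $P(S)\le e^\epsilon Q(S)+\delta$ for all events $S$. It satisfies *$\rho$-zCDP* if the Rényi divergences always obey $\mathcal D_\alpha(P\|Q)\le\rho\alpha$ for all $\alpha>1$.

### 2.2 Algorithm Design with Differential Privacy

We use postprocessing and adaptive composition [2]. Our benchmark is the Gaussian mechanism [3, 4], which releases
$$\Sigma+\sigma Z\qquad\text{and}\qquad\operatorname{tr}\Sigma+\sigma z. \tag{1}$$
Here $z\sim N(0,1)$, and $Z$ is an independent symmetric matrix with density proportional to $e^{-\|Z\|_F^2/2}$. Each $v^\top Zv$ is standard normal, so these answers have $C=D=\sigma$. They satisfy $\rho$-zCDP for $\sigma=1/\sqrt\rho$. For $\epsilon\le1$, they satisfy $(\epsilon,\delta)$-DP for some $\sigma=O(\sqrt{\log(2/\delta)}/\epsilon)$. The released matrix need not be positive semidefinite.

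The proofs also use three standard facts.

- **(F1)** A $p\times r$ standard Gaussian matrix $G$ has $E\|G\|^2\le(\sqrt p+\sqrt r)^2+1$. Also $E\|Z\|^2=O(d)$ [5].
- **(F2)** If $f$ is 1-Lipschitz and $A,A'$ are symmetric, then $|\operatorname{tr}f(A)-\operatorname{tr}f(A')|\le\|A-A'\|_*$. This follows from Lidskii's theorem [6].
- **(F3)** If $X$ is a polynomial of degree at most two in Gaussian variables, or an $L^2$ limit of such polynomials, then $EX^4\le81(EX^2)^2$ [7].

## 3 The Uncertainty Principle

Throughout, $d$ exceeds a sufficiently large absolute constant, and $c$ denotes a positive absolute constant. The proofs are in the appendix.

### 3.1 Lower Bounds

**Theorem 1.** *Let $0<\epsilon\le1$ and $0\le\delta\le\epsilon/d$. If an $(\epsilon,\delta)$-DP microdata algorithm is $(C,D)$-accurate, then*

- **(a)** $C\ge c\,d^{1/5}/(\epsilon\log d)$,
- **(b)** $C^2(C+D)\ge c\,d^{3/2}/\epsilon^3$,
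- **(c)** $C^4(C+D)\ge c\,d^2/(\epsilon\log d)^5$.

*The same bounds hold under $\rho$-zCDP for $0<\rho\le1$, with $\epsilon=\sqrt\rho$.*

The next result covers every way of fitting microdata to (1), including least squares, max fitting and prioritized fitting.

**Theorem 2.** *If a $(C,\infty)$-accurate microdata algorithm sees the data only through (1), then $C\ge c\,\sigma\sqrt d$.*

**Remark 1.** The datasets behind Theorem 1 are regression instances, in which $r$ attributes nearly determine the others. Accuracy forces the microdata to have substantial variation in most of these $r$ directions. Privacy forces the regression coefficients of the microdata to be wrong, by a matrix with many large singular values. Since the output is positive semidefinite, this error produces excess residual variance. That excess inflates the sum query, which gives (b).

**Remark 2.** An algorithm could try to hide the excess in directions where the true residuals are already large. To prevent this, we place the residual variances on a geometric ladder of randomly oriented subspaces. We show that a private algorithm cannot favor one rung much over the next. A fair share of the excess therefore reaches the bottom rung, where the true variance is negligible. This gives (a) and (c). For (a), the instance has about $d^{4/5}$ large eigenvalues, each of size about $d^{3/5}/\epsilon$.

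### 3.2 Upper Bounds

**Theorem 3.** *Let $0<\epsilon\le1$ and $0<\delta\le1/2$. Suppose $a,b\ge1$ satisfy*
$$a^5\ge d,\qquad a^2(a+b)\ge d^{3/2},\qquad a^4(a+b)\ge d^2 .$$
*Then there is an $(\epsilon,\delta)$-DP microdata algorithm that is $(\xi a,\xi b)$-accurate, where*
$$\xi=(\log d)^{O(\log\log d)}\cdot\frac{\log(2/\delta)}{\epsilon}.$$

The guarantee does not depend on the number of records. Theorems 1 and 3 together give the table in Section 1.

## 4 Algorithms

**Gaussian fitting, for $a\ge\sqrt d/2$.** Obtain (1). Among matrices $M\succeq0$ with trace $(\operatorname{tr}\Sigma+\sigma z)_+$, return one closest to $\Sigma+\sigma Z$ in operator norm.

**Banded sampling, for $a<\sqrt d/2$.** This algorithm divides the weight of each record among groups according to its leverage. It then divides the spectrum of each group into dyadic bands, and releases every band as a random Gram matrix. Small eigenvalues are deliberately underestimated, and the trace saved in this way offsets the noise added to the large ones.

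The parameters are
$$\mu=\min\{a,(a+b)/d\},\qquad \tau=a\min\{\mu,1\},\qquad L_*=a\mu,$$
$$T=\lceil\log_2\log_2d\rceil,\qquad \kappa=64(T+2),\qquad \eta=1/\log_2(1+d^2),$$
$$s=\frac{c_0\,\epsilon}{\log d\,\log(2/\delta)},\qquad \gamma=s(\eta/5)^{T+1},$$
where $c_0$ is a small absolute constant.

For $0\le t\le T$, let $L_t=L_*d^{2^{-t}}$ and $\omega_t(y)=\min\{1,(y+\tau)/L_t\}$. For the last group, let $L_{T+1}=L_*$ and $\omega_{T+1}\equiv1$.

For $j\ge0$, let $\lambda_j=2^ja$ and define
$$g_j(y)=\sqrt y\,\cos\!\Big(\frac\pi2\log_2\frac y{\lambda_j}\Big)\ \text{ on }[\lambda_j/2,2\lambda_j],\qquad g_j=0\text{ elsewhere}.$$
Band $j$ is *low* for group $t$ if $2^j\le L_t$, and *high* otherwise. Finally, put
$$\theta_t=\sum_{j\text{ low}}2^j/a,\qquad\phi_t(y)=\big(y-a-\theta_t\omega_t(y)\big)_+ .$$

**Algorithm 1 (Banded Sampling).**

1. Give each record $x_i$ the weight $u_i=\gamma$. For $t=0,\dots,T$, find the positive definite solution of
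$$S=\tau I+\sum_iv_ix_ix_i^\top,\qquad v_i=u_i\,(1+L_t\,x_i^\top S^{-1}x_i)^{\eta-1}, \tag{2}$$
set $\Sigma_t=S-\tau I$, and replace $u$ by $u-v$. Afterwards, set $\Sigma_{T+1}=\sum_iu_ix_ix_i^\top$. Thus $\sum_t\Sigma_t=\gamma\Sigma$.
2. Let $\Delta=\sum_t\operatorname{tr}\min\{\Sigma_t,a\}$ and $\widehat\Delta=\Delta+2+\zeta$. Here $\zeta$ has density proportional to $e^{-2\ln(2/\delta)|\zeta|}$ on $[-1,1]$. Put $k_t=\lfloor8aL_t\widehat\Delta/d\rfloor$.
3. Independently for every $t\le T+1$ and $j\ge0$, put $G_{tj}=g_j(\phi_t(\Sigma_t))$ and draw $M_{tj}$ as follows.
   - *Low band.* Average $yy^\top$ over $4^j$ independent draws $y\sim N(0,A_{tj})$, where $A_{tj}=G_{tj}^2+(2^j/a)\,\omega_t(\Sigma_t)$.
   - *High band.* Choose $B\in\mathbb R^{d\times k_t}$ with $BB^\top=G_{tj}^2$. Add independent $N(0,\sigma_j^2)$ noise to its entries, where $\sigma_j^2=1/(\kappa\lambda_j)$. Call the result $\widetilde B$, and let $M_{tj}=\widetilde B\widetilde B^\top$.
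4. Let $M_0=\sum_{t,j}M_{tj}$ and $\widehat q=\gamma\operatorname{tr}\Sigma+N(0,1)$. Return
$$M=\gamma^{-1}\big(M_0+(\widehat q-\operatorname{tr}M_0)_+\,I/d\big).$$

The appendix shows that (2) has a unique solution and that the factors $B$ exist. The series defining $M_0$ converges almost surely, because its terms are positive semidefinite and its expected trace is finite.

## 5 Related Work

The per-query criterion and the trade-off between point and sum queries are due to Abowd et al. [1], who built on Balcer and Vadhan [8]. Bias caused by nonnegativity of counts is also studied in [9, 10].

Private second moment estimation has mostly been analyzed in matrix norms. Lower bounds under approximate DP appear in [11, 12], and d'Orsi, Novikov and McKelvie [13] determine the pure DP rates in all Schatten norms. These lower bounds apply equally to indefinite outputs, so they do not isolate a price of microdata. Under approximate DP they apply to (1) itself, whose per-query error is independent of $d$. We know of no published determination of the per-query trade-off for positive semidefinite outputs.

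Several of our tools come from earlier work.

- Lemma 1 is the usual fingerprinting comparison [14], used in the manner of the score attack [15]. The vector field in Lemma 2 is a regularized form of the one behind the Efron–Morris estimator [16].
- Releasing a matrix through Gaussian samples goes back to Blocki et al. [17]; see also [18, 19].
- Stable leverage filtering was developed in [20, 21].
- Equation (2) is a regularized relative of Lewis weights, and its contraction argument follows Cohen and Peng [22]. A related reweighting is used for private regression in [23].

The new ingredients are the ladder construction and the combination of spectral bands with trace accounting.

## 6 Conclusions, Future Work, and Broader Impact

For second moments, the price of microdata is polynomial in the dimension. Under approximate DP, in the parameter range of Section 1, three inequalities describe it up to $d^{o(1)}$ factors. It remains open to remove those factors, to attain the same curve under zCDP, and to find the curve under pure DP.

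**Broader Impact.** Abowd et al. recommend generating microdata from unbiased noisy measurements that can also be published. Theorem 1 strengthens the case for publishing such measurements. Theorems 2 and 3 show that, for numerical data, deriving the microdata from the standard measurements alone can lose a further polynomial factor.

## A Appendix

### A.1 Proofs of Lower Bound Results

Notation in this subsection is independent of Section 4. Fix $K=10^5$ and an algorithm satisfying the hypotheses of Theorem 1.

**The hard distribution.** Given positive integers $r,m,J$ and a real number $\lambda$, put
$$p=d-r,\qquad n=\lceil K\lambda r\rceil,\qquad s_j^2=4^{1-j}\frac r{Km}\ \ (1\le j\le J),\qquad s_{J+1}=s_J .$$
Call the parameters *admissible* if

- $\lambda\ge\max\{1,KC\sqrt r\}$,
- $2r+2\le m\le p/J$ and $ps_J^2\le r$,
- either $J=1$ or $m\ge36KJ^2\epsilon\lambda\sqrt r$.

Draw $\Theta\in\mathbb R^{p\times r}$ with independent $N(0,1/d)$ entries. Independently, draw a Haar orthogonal $p\times p$ matrix $U$. Split its columns into blocks $U_1,\dots,U_J$ of size $m$ and a possibly empty remainder $U_{J+1}$.

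For $i\le n$, take independent standard Gaussian vectors $z_i\in\mathbb R^r$ and $z_{ij}$ (one for each block), and set
$$w_i=\sum_{j=1}^{J+1}s_jU_jz_{ij},\qquad x_i=\sqrt{\lambda/n}\begin{pmatrix}z_i\\ \Theta z_i+w_i\end{pmatrix}.$$
The dataset consists of the clipped records $x_i/\max\{1,|x_i|\}$. Let $\Sigma$ be its matrix and $M$ the algorithm's output.

**Lemma 1.** *Fix $i$, and let $\zeta,\zeta'$ be two different vectors among $z_i,z_{i1},\dots,z_{iJ}$. If $G=G(M,\Theta,U)$ always satisfies $\|G\|_F\le B$, then $|E\,\zeta^\top G\zeta'|\le3\epsilon B$.*

*Proof.* Let $X=\zeta^\top G\zeta'$. Define $X'$ in the same way from a run of the algorithm without record $i$. That run is independent of $\zeta,\zeta'$ given $\Theta,U$. Hence $EX'=0$ and $EX'^2\le B^2$, so $EX'_+=EX'_-\le B/2$.

Both variables are bounded by $B|\zeta||\zeta'|$, whose mean is at most $Bd/2$. Apply privacy conditionally on $\Theta,U$ and all the Gaussian vectors, and then average:
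$$EX_+\le e^\epsilon EX'_++\delta Bd/2,\qquad EX_-\ge e^{-\epsilon}EX'_--\delta Bd/2 .$$
Thus $EX\le B\sinh\epsilon+\delta dB\le3\epsilon B$. The same holds for $-X$.

Under zCDP, the two output distributions have $\chi^2$-divergence at most $e^{2\rho}-1\le9\rho$. Cauchy–Schwarz then gives $|EX-EX'|\le3\sqrt\rho\,B$. ∎

**Lemma 2.** *For admissible parameters, put $H=6K^{3/2}\epsilon\lambda+\sqrt d$ and $q=p-(J-1)m$. Then*
$$\frac{\lambda r}{256JH^2}\le4\lambda s_J^2+4\min\Big\{C,\ \frac{D+(d-q)C}q\Big\}. \tag{3}$$

*Proof.* Partition matrices according to $\mathbb R^d=\mathbb R^r\oplus\mathbb R^p$. Using the pseudoinverse, let $\widehat\Theta=M_{21}M_{11}^+$ and $W=\widehat\Theta-\Theta$. Since $M\succeq0$, the Schur complement of $M_{11}$ is positive semidefinite, and so
$$R:=(-\Theta\ \ I)\,M\,(-\Theta\ \ I)^\top\succeq WM_{11}W^\top. \tag{4}$$
Put $\tau=m/(64H^2)$.

**Step 1: $M_{11}$ is large in most directions.** We bound three contributions to $E\|M_{11}-\lambda I\|_*$.

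*Sampling.* We have $E\|n^{-1}\sum_iz_iz_i^\top-I\|_F^2=r(r+1)/n\le2r/K$. This contributes at most $\lambda r\sqrt{2/K}$.

*Clipping.* Given $\Theta$ and $U$, the vector $x_i$ is centered Gaussian, with mean squared norm at most $(\lambda/n)(3r+\|\Theta\|_F^2)$. Since $E\|\Theta\|_F^4\le3r^2$, it follows that $E|x_i|^4\le68(\lambda r/n)^2$. Clipping changes $x_ix_i^\top$ by at most $|x_i|^4$ in nuclear norm. This contributes at most $68\lambda r/K$.

*The algorithm.* For a symmetric $A$ and a uniform unit vector $v\in\mathbb R^r$,
$$E(v^\top Av)^2=\frac{2\|A\|_F^2+(\operatorname{tr}A)^2}{r(r+2)}.$$
Accuracy therefore gives $E\|M_{11}-\Sigma_{11}\|_F^2\le\frac32r^2C^2$. This contributes at most $2r^{3/2}C\le2\lambda r/K$.

The total is at most $\lambda r/16$. Let $\Pi$ project onto the eigenvectors of $M_{11}$ with eigenvalue at least $\lambda/2$. Then
$$M_{11}\succeq\tfrac\lambda2\Pi,\qquad E[r-\operatorname{rank}\Pi]\le r/8. \tag{5}$$

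**Step 2: $W$ has many large singular values.** Let
$$Y=U_1^\top W,\qquad S=Y^\top Y+\tau I,\qquad F(Y)=YS^{-1}.$$
The field $F$ has bounded derivatives and satisfies $\|F\|_F^2\le\min\{r/(4\tau),\operatorname{tr}S^{-1}\}$. Differentiating gives
$$\operatorname{div}F=\big(m-\operatorname{tr}(YS^{-1}Y^\top)\big)\operatorname{tr}S^{-1}-\|F\|_F^2\ge(m-r-1)\operatorname{tr}S^{-1}\ge\tfrac m2\operatorname{tr}S^{-1}.$$

Let $\Theta_1=U_1^\top\Theta$. Condition on $U$, the other blocks of $U^\top\Theta$, and the $z_i$. Consider the joint density of $\Theta_1$ and the observations $\Theta z_i+w_i$. The gradient of its logarithm in $\Theta_1$ is $s_1^{-1}\sum_iz_{i1}z_i^\top-d\,\Theta_1$.

Given the observations, the law of $M$ does not depend on $\Theta_1$. Also $Y=U_1^\top\widehat\Theta-\Theta_1$. Integration by parts in $\Theta_1$, followed by Lemma 1, gives
$$E\operatorname{div}F=E\Big\langle F,\ s_1^{-1}\sum_iz_{i1}z_i^\top-d\,\Theta_1\Big\rangle\le\sqrt{\frac r{4\tau}}\Big(\frac{3\epsilon n}{s_1}+\sqrt{dmr}\Big).$$
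Since $n\le2K\lambda r$, the last parenthesis is at most $H\sqrt{mr}$. Hence
$$\tau\,E\operatorname{tr}S^{-1}\le rH\sqrt{\tau/m}=r/8. \tag{6}$$

Let $P$ project onto the span of $U_1,\dots,U_J$, and define
$$\overline W=PW\Pi,\qquad f=\overline W(\overline W^\top\overline W+\tau I)^{-1}\overline W^\top .$$
Then $\|f\|_F\le\sqrt r$ and $0\preceq\tau f\preceq\overline W\,\overline W^\top$.

The trace of $f$ is the sum of $y^2/(y^2+\tau)$ over the singular values $y$ of $\overline W$. The corresponding sum for $Y$ equals $r-\tau\operatorname{tr}S^{-1}$, and the sum for $PW$ is at least as large. By interlacing, multiplying by $\Pi$ reduces it by at most $r-\operatorname{rank}\Pi$. So (5) and (6) give
$$E\operatorname{tr}f\ge3r/4. \tag{7}$$

**Step 3: the error reaches the bottom rung.** For $j\le J$, let $\pi_j=m^{-1}E\operatorname{tr}(U_j^\top fU_j)$. We claim that
$$\pi_J\ge\frac r{2Jm}. \tag{8}$$
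For $J=1$, this follows from (7).

Otherwise, take $j<J$, a column $u$ of $U_j$, and a column $u'$ of $U_{j+1}$. Rotate these two columns in their plane, with velocities $\dot u=u'$ and $\dot u'=-u$, while holding $\Theta$, the $z_i$ and the $w_i$ fixed. The rotation preserves Haar measure. It also preserves $P$, and hence $f$.

The derivative of $u^\top fu'$ is $u'^\top fu'-u^\top fu$. Let $\zeta_i=u^\top w_i/s_j$ and $\zeta_i'=u'^\top w_i/s_{j+1}$. The derivative of the log-density of $(w_i)_i$ given $U$ is
$$\Big(\frac{s_j}{s_{j+1}}-\frac{s_{j+1}}{s_j}\Big)\sum_i\zeta_i\zeta_i'=\frac32\sum_i\zeta_i\zeta_i' .$$
By Haar invariance, the derivative of $E[u^\top fu']$ vanishes. Thus
$$E[u^\top fu-u'^\top fu']=\frac32\sum_iE[\zeta_i\,(u^\top fu')\,\zeta_i'].$$
Sum over all $m^2$ pairs of columns and apply Lemma 1:
$$m^2(\pi_j-\pi_{j+1})=\frac32\sum_iE\big[z_{ij}^\top U_j^\top fU_{j+1}z_{i,j+1}\big]\le\frac92\epsilon n\sqrt r .$$
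By (7) and admissibility,
$$\frac{3r}4\le m\sum_{j\le J}\pi_j\le Jm\pi_J+\frac{9KJ^2\epsilon\lambda r^{3/2}}m\le Jm\pi_J+\frac r4 .$$
This proves (8).

**Step 4: comparison with the true residuals.** Let $V=(U_J\ \ U_{J+1})$, which has $q$ columns. For a column $u$ of $U_J$, (4) and (5) give $u^\top Ru\ge(\lambda\tau/2)\,u^\top fu$. Since $s_{J+1}=s_J$, the columns of $V$ are exchangeable jointly with $R$. Therefore (8) implies
$$\frac1qE\operatorname{tr}(V^\top RV)\ge\frac{\lambda\tau r}{4Jm}=\frac{\lambda r}{256JH^2}. \tag{9}$$

Let $N=V^\top(-\Theta\ \ I)$, and let $Q$ project onto its $q$-dimensional row space. Since $NN^\top=I+V^\top\Theta\Theta^\top V$, we have $Q\preceq N^\top N\preceq(1+\|\Theta\|^2)Q$. Hence
$$\operatorname{tr}(V^\top RV)\le(1+\|\Theta\|^2)\big[\operatorname{tr}(N\Sigma N^\top)+\operatorname{tr}((M-\Sigma)Q)\big].$$

Condition on $\Theta$ and $U$. The first term in brackets has mean at most $\lambda qs_J^2$, because clipping only shrinks records. The second term is a sum of $q$ point query errors. It is also the sum query error minus $d-q$ point query errors. Its mean is therefore at most $\min\{qC,\,D+(d-q)C\}$.

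Finally, $E(1+\|\Theta\|^2)\le4$ by (F1). Comparing with (9) proves (3). ∎

**Proof of Theorem 1.** Write $\alpha=\epsilon C$ and $J=\lceil\log_2d\rceil$. For a small absolute constant $\beta$, let
$$\alpha_0=(\beta^{3/2}d)^{1/5}/J,\qquad\alpha_1=(\beta\sqrt d)^{1/2}/J^2 .$$
For large $d$ we have $1\le\alpha_0\le\alpha_1$.

First suppose $\alpha\in[\alpha_0,\alpha_1]$. Choose
$$\ell=\frac{\beta d}{J^4\alpha^2}\ge\sqrt d,\qquad\lambda=\frac\ell\epsilon,\qquad r=\Big\lfloor\frac{\ell^2}{K^2\alpha^2}\Big\rfloor,\qquad m=\Big\lceil\frac{36J^2\ell^2}\alpha\Big\rceil .$$
Then $r\ge1$ and $K\sqrt r\le\ell/\alpha$. Moreover,
$$r+Jm\le\frac{40J^3\ell^2}\alpha=\frac{40\beta^2d^2}{(J\alpha)^5}\le40\sqrt\beta\,d\le\frac d2 .$$
Since also $4^J\ge d^2$, the parameters are admissible, and $q\ge d/2$.

Here $H=O(\ell)$. So the left side of (3) is at least $c_1\ell/(\epsilon J\alpha^2)$, for an absolute constant $c_1$ independent of $\beta$. The ratio of $4\lambda s_J^2$ to the left side of (3) is $O(J\ell^2/(md^2))$, which is at most $1/2$ for large $d$. Consequently,
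$$\frac{c_1\ell}{8J\alpha^2}\le\min\Big\{\alpha,\ \frac{2(\epsilon D+40J^3\ell^2)}d\Big\}. \tag{10}$$

**To prove (a),** note that the first bound in (10) says $(J\alpha)^5\ge c_1\beta d/8$. This fails at $\alpha=\alpha_0$ once $\sqrt\beta<c_1/8$. An accuracy guarantee remains valid when $C$ is increased, so every $\alpha\le\alpha_0$ is impossible.

**To prove (b),** apply Lemma 2 with a single rung ($J=1$) and
$$\lambda=\frac{\sqrt d}{6K^{3/2}\epsilon},\qquad r=\Big\lfloor\frac{\lambda^2}{K^2C^2}\Big\rfloor,\qquad m=d-r .$$
If $C>\lambda/K$, then (b) already holds. Otherwise $r\ge1$, and (a) gives $\epsilon C\ge1$, so $r\le d/K$. The parameters are admissible, with $H=2\sqrt d$ and $q=m\ge d/2$. Multiplying (3) by $q$ gives
$$\frac{\lambda r}{2048}\le\frac{4\lambda r}K+4D+4rC\le\frac{8\lambda r}K+4D .$$
Thus $D\ge10^{-4}\lambda r=\Omega(\lambda^3/C^2)$, which proves (b).

**To prove (c),** return to $J=\lceil\log_2d\rceil$. If $\alpha\le\alpha_1$, then (10) applies by (a). Since $d\ell/(J\alpha^2)=J^3\ell^2/\beta$, its second bound gives, for small $\beta$,
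$$\epsilon D\ge\Big(\frac{c_1}{16\beta}-40\Big)J^3\ell^2\ge J^3\ell^2=\frac{\beta^2d^2}{J^5\alpha^4}.$$
If $\alpha>\alpha_1$, multiply (b) by $C^2\ge\beta\sqrt d/(\epsilon^2J^4)$. Both cases give (c). ∎

**Proof of Theorem 2.** We may assume $C>0$. Let $u_1,\dots,u_d$ be a Haar orthonormal basis, and let $P$ project onto the first $h=\lfloor d/2\rfloor$ vectors. Use a dataset with $\Sigma=4CP$. Its trace is fixed, so the noisy trace is independent of the basis.

Write matrix entries in this basis. For $i\le h<j$, rotate $u_i$ and $u_j$ as in Step 3, holding the noisy matrix fixed. The derivative of its log-density is $(8C/\sigma)Z_{ij}$, so
$$E[M_{ii}-M_{jj}]=(8C/\sigma)\,E[M_{ij}Z_{ij}].$$
To justify the differentiation, apply it first to $M\mathbf 1\{\operatorname{tr}M\le k\}$ and let $k\to\infty$. Dominated convergence applies because accuracy gives $E(\operatorname{tr}M)^2\le(5Cd)^2$.

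By accuracy, the left side is at least $2C$. Sum over $i,j$, and use $\|M\|_*=\operatorname{tr}M$, Cauchy–Schwarz and (F1):
$$2Ch(d-h)\le(8C/\sigma)\,E[\|Z\|\operatorname{tr}M]=O(C^2d^{3/2}/\sigma).$$
Hence $C=\Omega(\sigma\sqrt d)$. ∎

### A.2 Proof of Upper Bound Results

We return to the notation of Section 4. The first lemma analyzes one round of reweighting.

**Lemma 3.** *Consider (2) with $\tau\ge1$, weights $u\ge0$, and a parameter $L\in[1,d^2]$ in place of $L_t$. Write $\Sigma_u=S-\tau I$ and $\omega(y)=\min\{1,(y+\tau)/L\}$.*

1. *There is a unique positive definite solution.*
2. *We have $0\le v\le u$ and $\|u-v\|_1\le(L/\tau)\operatorname{tr}\min\{\Sigma_u,\tau\}$.*
3. *If $u'\ge0$ and $\|u-u'\|_1\le\eta h/4$ for some $h\le1$, then $\|v-v'\|_1\le h$ and*
$$\|\omega(\Sigma_u)^{-1/2}(\Sigma_u-\Sigma_{u'})\,\omega(\Sigma_{u'})^{-1/2}\|_F\le h .$$

*Proof.* **Item 1.** Suppose $e^{-\theta}S\preceq S'\preceq e^\theta S$. Then the right sides of (2) at $S$ and $S'$ satisfy the same relation with $(1-\eta)\theta$ in place of $\theta$. So the map is a contraction in the Thompson metric, which is complete on positive definite matrices.

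**Item 2.** Put $y_i=S^{-1/2}x_i$ and $\ell_i=|y_i|^2\le1$. Then $0\le u_i-v_i\le Lv_i\ell_i$. Moreover,
$$\sum_iv_i\ell_i=\operatorname{tr}\big(\Sigma_u(\Sigma_u+\tau I)^{-1}\big)\le\tau^{-1}\operatorname{tr}\min\{\Sigma_u,\tau\}.$$

**Item 3.** Linearize (2), and put $X=S^{-1/2}\dot SS^{-1/2}$. This gives
$$X=\sum_i\dot v_iy_iy_i^\top,\qquad(1+L\ell_i)\dot v_i=(1+L\ell_i)^\eta\dot u_i+(1-\eta)Lv_i\,y_i^\top Xy_i .$$
Let $\Gamma=\sum_i(1+L\ell_i)|\dot v_i|$. The first equation gives $L\|X\|_*\le\Gamma$. In the second, use $(1+L\ell_i)^\eta\le2$ and $\sum_iv_iy_iy_i^\top\preceq I$ to obtain
$$\Gamma\le2\|\dot u\|_1+(1-\eta)L\|X\|_*\le2\|\dot u\|_1+(1-\eta)\Gamma .$$
Thus $\Gamma\le2\|\dot u\|_1/\eta$. Taking $\dot u=0$ shows that the linearization in $S$ is injective. By the implicit function theorem and uniqueness, the solution is smooth in $u$.

Along the segment from $u$ to $u'$, we have $\Gamma\le h/2$ and $\|X\|\le1/2$. So each $1+L\ell_i$ varies by a factor of at most $e^{1/2}<2$. Integrating gives
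$$\sum_i|v_i-v_i'|\,\big(1+L\max\{\ell_i,\ell_i'\}\big)\le h .$$
Both claims follow, because $x_i^\top\omega(\Sigma_u)^{-1}x_i\le1+L\ell_i$, and likewise for $u'$. ∎

The second lemma is a standard comparison of Gaussians.

**Lemma 4.** *Let $P=\prod_iP_i$ and $Q=\prod_iQ_i$ be finite or countable products. Suppose each pair $(P_i,Q_i)$ has one of two forms:*

- *$N(0,A)$ and $N(0,A')$, with $B_i=\|A^{-1/2}(A-A')A'^{-1/2}\|_F$;*
- *$N(m,\sigma^2I)$ and $N(m',\sigma^2I)$, with $B_i=|m-m'|/\sigma$.*

*If $\sum_iB_i^2\le B^2$ and $0<B\le1/4$, then $P(S)\le e^{\epsilon'}Q(S)+2e^{-\epsilon'/(4B)}$ for all events $S$ and all $\epsilon'>0$.*

*Proof.* Let $\alpha=1/(4B)\ge1$. We show that $\ln E_{P_i}(dP_i/dQ_i)^\alpha\le\alpha^2B_i^2$. For the second form, the left side equals $\alpha(\alpha+1)B_i^2/2$.

For the first form, let $e^{x_1},e^{x_2},\dots$ be the eigenvalues of $A^{-1}A'$. Then $B_i^2=\sum_k(e^{x_k}+e^{-x_k}-2)\ge\sum_kx_k^2$, so $\alpha|x_k|\le1/4$. After simultaneous diagonalization, a coordinate with parameter $x$ contributes
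$$\tfrac12\big[\alpha x-\ln(1+y)\big],\qquad y=\alpha(1-e^{-x}).$$
In this range, $|y|\le1.14\alpha|x|$, $\ \alpha x-y\le0.55\alpha x^2$, and $\ln(1+y)\ge y-y^2$. So the contribution is at most $\alpha^2x^2$.

Multiplying over $i$ gives $E_P(dP/dQ)^\alpha\le e^{1/16}<2$, and Markov's inequality proves the claim for finite products. Countable products follow by approximating $S$ with cylinder events under $P+Q$. ∎

**Proof of Theorem 3.** First let $a\ge\sqrt d/2$. By scaling $\Sigma$ down or adding a multiple of $I$, we obtain a feasible matrix within $\sigma|z|$ of $\Sigma$. Gaussian fitting therefore has
$$\|M-\Sigma\|\le2\sigma\|Z\|+\sigma|z|,\qquad|\operatorname{tr}M-\operatorname{tr}\Sigma|\le\sigma|z|.$$
The claim follows from (F1).

Now let $a<\sqrt d/2$. The hypotheses give $b\ge a\ge4$. Checking the cases in the definition of $\mu$ gives
$$\tau a^2L_*=a^4\mu\min\{\mu,1\}\ge d. \tag{11}$$
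It follows that $1\le\tau\le L_*\le d$. We also have $\tau\le a$, $\ L_t\le d^2$, and $L_{t-1}L_*\le2L_t^2$ for $1\le t\le T+1$.

We use the following properties of the bands.

- Each $g_j$ is $4/\sqrt{\lambda_j}$-Lipschitz, and at most two are nonzero at any point.
- For $y\ge0$, we have $y-a\le\sum_jg_j(y)^2\le y$ and $\sum_jg_j(y)^2/\lambda_j\le2$.
- Since $\theta_t\le2L_t/a$, each $\phi_t$ is 1-Lipschitz.
- There are $O(\log^2d)$ low bands over all groups.

**Stability.** Use primes for a neighboring dataset, giving an absent record weight zero. By Lemma 3, each round multiplies $\|u-u'\|_1$ by at most $5/\eta$. The choice of $\gamma$ then gives, for every $t\le T+1$,
$$\|\Sigma_t-\Sigma_t'\|_*\le s,\qquad\|\omega_t(\Sigma_t)^{-1/2}(\Sigma_t-\Sigma_t')\,\omega_t(\Sigma_t')^{-1/2}\|_F\le s. \tag{12}$$
By (F2), $|\Delta-\Delta'|\le(T+2)s\le1/2$. In particular, $\max\{\Delta,\Delta'\}\le\widehat\Delta\le\Delta+3$.

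**Ranks.** Only eigenvalues of $\Sigma_t$ above $a+\lambda_j/2$ contribute to $G_{tj}$, and at most $\Delta/a$ eigenvalues exceed $a$. We claim that every high band satisfies
$$\operatorname{rank}G_{tj}\le4aL_t\Delta/d .$$
For $t=0$, this follows from $L_0\ge d$. For $t\ge1$, Lemma 3 gives $\operatorname{tr}\Sigma_t\le L_{t-1}\Delta/\tau$. Since $\lambda_j>aL_t$, (11) yields
$$\operatorname{rank}G_{tj}\le\frac{2L_{t-1}\Delta}{\tau aL_t}\le\frac{4L_t\Delta}{\tau aL_*}\le\frac{4aL_t\Delta}d .$$
Hence $k_t\ge\operatorname{rank}G_{tj}+\operatorname{rank}G_{tj}'$. In particular, the algorithm is well defined.

**Privacy.** On their common support, the two densities of $\widehat\Delta$ have ratio at most $\exp(2\ln(2/\delta)(T+2)s)\le e^{\epsilon/2}$. The mass outside the common support is at most $P(\zeta>1/2)\le\delta/4$. So step 2 is $(\epsilon/2,\delta/4)$-DP.

Now fix $\widehat\Delta$. If $(y,w)$ and $(y',w')$ are eigenpairs of $\Sigma_t$ and $\Sigma_t'$, then for any function $h$,
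$$w^\top\big(h(\Sigma_t)-h(\Sigma_t')\big)w'=\big(h(y)-h(y')\big)\,w^\top w'. \tag{13}$$
Squaring and summing over two eigenbases turns scalar inequalities into Frobenius norm inequalities.

*Low bands.* Let $h(y)=g_j(\phi_t(y))^2+(2^j/a)\omega_t(y)$. Using $h\ge(2^j/a)\omega_t$, $\ \omega_t\le1$ and $2^j\le L_t$, we get
$$\frac{|h(y)-h(y')|}{\sqrt{h(y)h(y')}}\le\frac{4|y-y'|}{\sqrt{\lambda_j}}\Big(\frac1{\sqrt{h(y)}}+\frac1{\sqrt{h(y')}}\Big)+\frac{|y-y'|}{L_t\sqrt{\omega_t(y)\omega_t(y')}}\le\frac{9\cdot2^{-j}|y-y'|}{\sqrt{\omega_t(y)\omega_t(y')}} .$$
By (12) and (13), each draw has $B_i\le9\cdot2^{-j}s$ in Lemma 4. The $4^j$ draws together contribute at most $81s^2$ to $\sum_iB_i^2$.

*High bands.* The law of $M_{tj}$ does not depend on the choice of the factor $B$, because any two factors differ by an orthogonal matrix on the right. By the rank bound, there is a $d\times k_t$ matrix $V$ such that $VV^\top$ is the projection onto the sum of the ranges of $G_{tj}$ and $G'_{tj}$. Use the factors $G_{tj}V$ and $G'_{tj}V$.

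For any $y,y'$, at most four bands have $g_j(\phi_t(y))\ne g_j(\phi_t(y'))$. By (12) and (13), the high bands of one group therefore contribute at most
$$\sum_j\kappa\lambda_j\|G_{tj}-G_{tj}'\|_F^2\le64\kappa s^2 .$$

The noisy trace $\widehat q$ contributes at most $\gamma^2\le s^2$. In total, Lemma 4 applies with $B=O(s\log d)$. For small $c_0$, steps 3 and 4 cost $(\epsilon/2,\delta/2)$ given $\widehat\Delta$. Adaptive composition proves $(\epsilon,\delta)$-DP.

**Bias.** Condition on $\widehat\Delta$. All the bounds below are uniform in its value. We have
$$EM_0=\sum_t\big(e_t(\Sigma_t)+\beta_tI\big),$$
where
$$e_t(y)=\sum_jg_j(\phi_t(y))^2+\theta_t\omega_t(y),\qquad\beta_t=k_t\sum_{j\text{ high}}\sigma_j^2\le\frac{16\widehat\Delta}{\kappa d}.$$
Thus $\sum_t\beta_t\le\widehat\Delta/(4d)$.

In every group, $\theta_t\omega_t(y)\le y/2+2\mu$. For $t\le T$ this follows from $\theta_t\omega_t(y)\le2(y+\tau)/a$, and for the last group from $\theta_{T+1}\le2\mu$. Since $\phi_t(y)+\theta_t\omega_t(y)=\max\{y-a,\theta_t\omega_t(y)\}$, we obtain
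$$y-2a\le e_t(y)\le y-\tfrac12\min\{y,a\}+2\mu .$$
Put $D_0=a+d\mu\le3b$. Using $\mu\le a$ and $\Delta\le(T+2)da$, we conclude that
$$\|EM_0-\gamma\Sigma\|=O(Ta),\qquad E\operatorname{tr}M_0\le\gamma\operatorname{tr}\Sigma-\Delta/4+O(TD_0). \tag{14}$$

**Point queries.** Fix a unit vector $v$. A low band has $\|A_{tj}\|\le3\lambda_j$, so it contributes variance $2(v^\top A_{tj}v)^2/4^j\le18a^2$. The high bands of group $t$ contribute
$$\sum_j\big(4\sigma_j^2\,v^\top G_{tj}^2v+2k_t\sigma_j^4\big)\le8/\kappa+2\beta_t .$$
Together with (14), this shows that $v^\top(M_0-\gamma\Sigma)v$ has root mean square $O(a\log d)$.

Summing over a basis, $\operatorname{tr}(M_0-\gamma\Sigma)$ has root mean square $O(da\log d)$. So the multiple of $I$ added in step 4 contributes another $O(a\log d)$. The final point error is $O(a\log d)/\gamma$.

**The sum query.** Let $X=\operatorname{tr}M_0-E\operatorname{tr}M_0$. A low band contributes variance
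$$2\|A_{tj}\|_F^2/4^j\le16a\Delta+4d/a^2,$$
and $d/a^2\le d\mu^2\le D_0^2$ because $a\mu\ge1$. The high bands of group $t$ contribute
$$\sum_j\big(4\sigma_j^2\operatorname{tr}G_{tj}^2+2dk_t\sigma_j^4\big)\le\frac{8\Delta}{\kappa a}+2d\beta_t .$$
With $\Lambda=\Delta/4+D_0$, these bounds give $EX^2=O(D_0\Lambda\log^2d)$. By (14),
$$(\operatorname{tr}M_0-\gamma\operatorname{tr}\Sigma)_+\le(X-\Lambda)_++O(TD_0)\le X^2/\Lambda+O(TD_0).$$
By (F3), the right side has root mean square $O(D_0\log^2d)$.

Since $\gamma\operatorname{tr}M=\max\{\operatorname{tr}M_0,\widehat q\}$,
$$\gamma\,|\operatorname{tr}M-\operatorname{tr}\Sigma|\le|\widehat q-\gamma\operatorname{tr}\Sigma|+(\operatorname{tr}M_0-\gamma\operatorname{tr}\Sigma)_+ .$$
The final sum error is therefore $O(b\log^2d)/\gamma$.

Both guarantees hold with $\xi=O(\log^2d)/\gamma=(\log d)^{O(\log\log d)}\log(2/\delta)/\epsilon$. ∎
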